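\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Haar}{\mathcal{H}}
\newcommand{\Dep}{\mathcal{I}}
\newcommand{\Proj}{\mathcal{P}}
\newcommand{\Law}{\mathcal{L}}

\begin{document}
\title{Orthogonal AMP for Problems with Dependent Transforms and Many Measurement Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Augmented orthogonal approximate message passing (A-OAMP) estimates $N\times M$ signals linked by $K$ orthogonal transforms. Cheng, Liu, Liang, Manton and Ping derived the asymptotic Gaussianity of its errors for fixed $K$ and $M$, separable estimators and independent Haar transforms. They left correlated transforms as an open problem.

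This paper determines how much dependence the Gaussian description tolerates. The transforms may be non-Haar, dependent on each other and dependent on the estimators. One relative entropy $\Dep$ measures all three effects. For orthogonal Lipschitz estimators, which need not be separable, the mean-square distance per entry from the Gaussian model is at most of order $M/N+\kappa\Dep/(KN^2)$, plus the sampling error of the model itself. Here $\kappa$ measures the anisotropy of the messages. Both terms are optimal, and the constant is free of $N$, $M$, $K$ and condition numbers. For standard zero-mean signal models $\kappa$ is bounded, and a scrambler with $O(\log N)$ random bits makes it bounded for any signal. State evolution then survives $o(N^2)$ nats of dependence per transform, and can fail at any fixed positive multiple of $N^2$.
\end{abstract}

\section{Introduction}
\subsection{Problem Formulation}
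Consider $K$ pairs of real $N\times M$ matrices satisfying
\begin{equation}
\Xi_k=V_kX_k,\qquad k=1,\dots,K,
\end{equation}
with known orthogonal matrices $V_k$. The index $k$ is called a port. Priors and observations impose constraints on these variables, and one constraint may involve several ports. The cases $M>1$ and $K>1$ are the multiple measurement vector (MMV) and multiple transform (MT) problems.

The A-OAMP algorithm of Cheng \emph{et al.}~\cite{Cheng} attaches an estimator to each constraint and passes estimates through $V_k$ and $V_k^\top$. At each port, the output error is made orthogonal to the input errors. Their main theorem \cite[Sec.~IV-E]{Cheng} concerns fixed $K,M$ and $N\to\infty$. It says that the input errors become Gaussian, pair-wise independent and identically distributed (IID) within columns, and entry-wise independent of the signals and noise. Its hypotheses are:
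\begin{itemize}
\item[(a)] each $V_k$ is Haar distributed;
\item[(b)] the $V_k$ are mutually independent;
\item[(c)] the estimators are independent of the $V_k$;
\item[(d)] the estimators are separable, i.e., they act row by row.
\end{itemize}
The argument in \cite{Cheng} is presented as intuitive, and partially correlated transforms are posed there as an open problem. Hypothesis (b) fails for correlated channels. Hypothesis (c) fails when an estimator is trained on the matrices with which it will be used.

\subsection{Approximate Message Passing (AMP)}
AMP was introduced for IID Gaussian matrices in \cite{DMM}. Its state evolution (SE) was proved in \cite{BM} by the conditioning method of \cite{Bolt}. Non-separable estimators are treated in \cite{BMN}, and networks of independent Gaussian matrices in \cite{GB}. Reeves \cite{Reeves} coupled the iterates to their Gaussian model with a dimension-free error, assuming a positive definite SE covariance.

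\subsection{Orthogonal AMP (OAMP)}
OAMP \cite{MaPing} and vector AMP \cite{VAMP} are designed for Haar transforms. Their SE was proved in \cite{VAMP,Takeuchi}. It was extended to non-separable estimators in \cite{Plug} and to multi-layer models with a fixed number of columns in \cite{Pandit}. Cademartori and Rush \cite{CR} obtained deviation probabilities that are exponentially small in $N$. The closest finite-size result is due to \c{C}akmak \emph{et al.}~\cite{Cakmak}. For a multiuser linear model with non-separable denoisers, they bound all moments of the coupling error independently of $N$. These results assume (a)--(c).

Universality theorems \cite{DSL,WZF,GJKP} cover many non-Haar matrices, and \cite{DSL} allows several dependent ones. They use separable estimators, together with entry-wise delocalization or conditions on graph polynomials of the matrices.

A standard way to admit dependence is to combine concentration with a change of measure \cite{RZ,XR}. With deviation probabilities $e^{-cN}$, this admits $o(N)$ nats. A transform, however, has about $N^2/2$ degrees of freedom.

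\subsection{Contributions of This Paper}
We replace (a)--(c) by a single relative entropy $\Dep$, which vanishes exactly when all three hold. We replace (d) by Lipschitz continuity. Our main result, Theorem~\ref{thm:main}, couples the errors $Z$ to their Gaussian model $\bar Z$ so that
\begin{equation}\label{eq:intro}
\frac{\E\|Z-\bar Z\|^2}{KNM}\le C\Big(\delta^2+\frac MN+\frac{\kappa\,\Dep}{KN^2}\Big).
\end{equation}
The constant depends only on the number of steps and the Lipschitz constant. The sampling error $\delta$ and the anisotropy $\kappa$ are computed in the Gaussian model. For standard zero-mean signal models, $\delta\to0$ and $\kappa=O(1)$ (Lemma~\ref{lem:standard}). The consequences are as follows.
\begin{itemize}
\item For such models, the conclusion of \cite{Cheng} holds, with the same algorithm and the same SE, whenever $\Dep=o(KN^2)$.
\item The number of measurement vectors can be $o(N)$, the number of transforms is unrestricted, and the SE covariances can be singular.
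\item The last two terms of \eqref{eq:intro} are attained up to constants, even by transforms that are individually Haar (Theorem~\ref{thm:lower}).
\item A common scrambler with about $2\log_2N$ random bits gives $\kappa\le1$ for every signal (Corollary~\ref{cor:scramble}).
\item For bounded $\kappa$, the fixed transforms on which SE mispredicts the signal-averaged performance have Haar measure at most $2e^{-cKN^2}$ (Corollary~\ref{cor:fixed}).
\end{itemize}

For independent transforms we start from the Gram--Schmidt form of Haar conditioning \cite{Lu,Cakmak}. To avoid inverting covariances, we show that a data-dependent rotation of the columns of a Gaussian matrix has a transport cost independent of $N$. The proof chains over nets with an entropy cost at each scale, an idea used in \cite{AAV}.

For dependent transforms, a transport inequality moves $V$ to independent Haar matrices. The displacement can be large in operator norm, so Lipschitz continuity alone is not enough. The main step is to show that the messages put little energy in every low-dimensional subspace, including subspaces chosen after seeing the transforms.

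The number of steps is fixed throughout. We assume Lipschitz estimators and signals generated by a feed-forward system; \cite{Cheng} does not state these conditions.

\subsection{Notation}
We write $\|A\|$ and $\|A\|_{\op}$ for the Frobenius and operator norms, $|A|=(A^\top A)^{1/2}$, and $\Proj(A)$ for the projector onto the column space of $A$. A frame is a matrix with orthonormal columns. An IIDG array has independent $\mathcal N(0,1)$ entries.

A port variable written without its index denotes the whole $K$-tuple. Operations on tuples are port-wise, with $\|A\|^2=\sum_k\|A_k\|^2$ and $\|A\|_{\op}=\max_k\|A_k\|_{\op}$. We put $\|A\|_{L^2}=(\E\|A\|^2)^{1/2}$.

The symbols $\Law$, $D$ and $W_2$ denote law, relative entropy in nats, and quadratic Wasserstein distance for $\|\cdot\|$. The Haar law on $O(N)$ is $\Haar$. The letter $C$ denotes constants depending only on the numbers $T$ and $L$ below, and $c>0$ denotes absolute constants in Secs.~II--V. All maps are Borel maps between standard Borel spaces.

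\section{Preliminaries}
\subsection{Matrix Inequalities}
For matrices $A,B$ of equal size and positive semidefinite $S,S'$, the Araki--Yamagami \cite{AY} and Powers--St{\o}rmer \cite{PS} inequalities state that
\begin{align}
\big\||A|-|B|\big\|&\le\sqrt2\,\|A-B\|,\label{eq:AY}\\
\|S^{1/2}-S'^{1/2}\|^2&\le\tr|S-S'|.\label{eq:PS}
\end{align}
We also use the volume bound: a subset of the unit ball of a $q$-dimensional normed space contains an $\varepsilon$-net with at most $(1+2/\varepsilon)^q$ points.

\subsection{Gaussian Matrices}
The Poincar\'e inequality says that $\mathrm{Var}\,h(G)\le\E\|\nabla h(G)\|^2$ for IIDG $G$. If $G$ has size $N\times m$ with $m\le N$, then its singular values $s_i$ satisfy \cite[Theorem~II.13]{DS}
\begin{equation}\label{eq:sv}
\Pr\{\max_i|s_i-\sqrt N|>\sqrt m+x\}\le2e^{-x^2/2}.
\end{equation}

\begin{lemma}\label{lem:frame}
Let $G$ be $N\times m$ IIDG and let $P$ be a fixed projector of rank $N-j\ge m$. The polar factor $H=PG|PG|^{-1}$ is a uniform frame in the range of $P$, and
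\[
\E\|G-\sqrt NH\|^2\le m(m+1)+2mj.
\]
\end{lemma}
\begin{IEEEproof}
Uniformity follows from rotational invariance. The part $(I-P)G$ contributes $mj$. The remaining part is $\||PG|-\sqrt NI\|^2\le\|G^\top PG-NI\|^2/N$. The last expression has mean $((N-j)m(m+1)+mj^2)/N$.
\end{IEEEproof}

\subsection{Transport Inequalities}
For the standard Gaussian law $\gamma$ in any dimension, Talagrand's inequality \cite{Tal} is
\begin{equation}\label{eq:T2G}
W_2(\mu,\gamma)^2\le2D(\mu\|\gamma).
\end{equation}
Let $\nu$ be the Haar law on $SO(N)^K$, with $N\ge4$. In the Frobenius metric this manifold has Ricci curvature $(N-2)/4$ \cite[Appendix~F]{AGZ}. On a compact connected manifold with Ricci curvature at least $\rho>0$, the normalized volume satisfies $W_2^2\le2D/\rho$ for the geodesic distance \cite{OV}. Hence
\begin{equation}\label{eq:T2}
W_2(\mu,\nu)^2\le\frac{16}{N}D(\mu\|\nu).
\end{equation}
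Following Marton \cite{Marton}, apply \eqref{eq:T2} to $\nu$ conditioned on each of two sets $\mathcal A,\mathcal B$. Their distance is at most $4N^{-1/2}(\sqrt{-\log\nu(\mathcal A)}+\sqrt{-\log\nu(\mathcal B)})$. Therefore, for $\nu(\mathcal A)\ge1/2$ and $x\ge1$,
\begin{equation}\label{eq:blow}
\nu\{V:\mathrm{dist}(V,\mathcal A)>8\sqrt{x/N}\}\le e^{-x}.
\end{equation}

\subsection{Data-Dependent Rotations}
\begin{lemma}\label{lem:rot}
Let $G=(G_i)$ be a finite family of independent IIDG matrices of sizes $N\times m_i$. Let $O_i\in O(m_i)$ be random, with arbitrary dependence on $G$. Then, for an absolute constant $C_0$,
\[
W_2\big(\Law((G_iO_i)_i),\Law(G)\big)^2\le C_0\sum_im_i^2 .
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:rot}.
\end{IEEEproof}

\section{A-OAMP for Many Measurement Vectors}
\subsection{Generic Iterative Process}
Let $w$ collect the source data and the noise. Its law is arbitrary. Put $V_k^{(t)}=V_k$ for odd $t$ and $V_k^{(t)}=V_k^\top$ for even $t$. We study the process
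\begin{equation}\label{eq:GIP}
U^t=f^t(Z^1,\dots,Z^{t-1},w),\qquad Z_k^t=V_k^{(t)}U_k^t,\qquad t=1,\dots,T,
\end{equation}
where $U_k^t,Z_k^t\in\R^{N\times M}$. We write $Z=(Z^1,\dots,Z^T)$, and $Z(V)$ or $U^t(V)$ when the transforms need to be shown.

\begin{assumption}\label{ass:lip}
For every $w$ and $t$, the map $f^t(\cdot,w)$ is $L$-Lipschitz for $\|\cdot\|$.
\end{assumption}

The map $f^t$ may mix rows, columns and ports. A-OAMP takes the form \eqref{eq:GIP} as follows. The first steps generate the true signals from $w$, using each transform once in one direction, as in the relay system of \cite[Sec.~V]{Cheng}. A port that is idle at some step sends zero. Each iteration of the algorithm then takes two steps. In the Gram--Schmidt model of \cite{Cheng}, a message is written as $X_k\Theta+U_k^t$ with a deterministic matrix $\Theta$. After the transform it becomes $\Xi_k\Theta+Z_k^t$. The reverse direction is the same. Thus $U^t$ and $Z^t$ are the output and input errors. Assumption~\ref{ass:lip} holds if the generating maps and the estimators are Lipschitz and the matrices $\Theta$ have bounded operator norm.

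A superscript $\{t\}$ collects all steps up to $t$ that have the direction of step $t$. For example, $Z_k^{\{t\}}=[\dots,Z_k^{t-2},Z_k^t]$ has $\lceil t/2\rceil M$ columns. It is empty for $t\le0$.

\subsection{Gaussian Model and State Evolution}
\begin{definition}[Gaussian model]\label{def:model}
A Gaussian model is a centred Gaussian array $\bar Z=(\bar Z_k^t)$ with IID rows, independent of $w$, in which different ports and different directions are independent. We write $\Sigma_k^t$ for the covariance of a row of $\bar Z_k^{\{t\}}$, and put $\bar U^t=f^t(\bar Z^1,\dots,\bar Z^{t-1},w)$. Units are chosen so that $\Sigma_k^t\preceq I$ for all $t,k$.
\end{definition}

A common rescaling of all messages achieves this normalization without changing $L$. The SE recursion and the port-wise orthogonality of A-OAMP are, respectively,
\begin{equation}\label{eq:SE}
N\Sigma_k^t=\E\big[(\bar U_k^{\{t\}})^\top\bar U_k^{\{t\}}\big],\qquad
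\E\big[(\bar Z_k^{\{t-1\}})^\top\bar U_k^t\big]=0 .
\end{equation}
In \cite{Cheng}, orthogonality is required in the sense of a law of large numbers. We use a finite-size version of this requirement.

\begin{definition}[Sampling error and anisotropy]
For a Gaussian model, let
\begin{align}
\delta^2&=\frac1{KNM}\sum_{t=1}^T\E\Big[\big\||\bar U^{\{t\}}|-(N\Sigma^t)^{1/2}\big\|^2+\big\|\Proj(\bar Z^{\{t-1\}})\bar U^t\big\|^2\Big],\label{eq:delta}\\
\kappa&=\frac1M\min\Big\{N,\ \max_{t,k}\big\|\E[\bar U_k^t(\bar U_k^t)^\top]\big\|_{\op}\Big\}.\label{eq:kappa}
\end{align}
\end{definition}

The two terms of $\delta^2$ measure how far one sample of the model is from the two identities \eqref{eq:SE}. The theorems below hold for every Gaussian model, since any violation of \eqref{eq:SE} is included in $\delta$. For unit-power messages spread evenly over a subspace of dimension $n\ge M$, we have $\kappa=N/n$.

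We compare arrays conditionally on $w$, using
\begin{equation}\label{eq:d}
d(Z,Z')^2=\E\,W_2\big(\Law(Z|w),\Law(Z'|w)\big)^2 .
\end{equation}
This is the least value of $\E\|Z-Z'\|^2$ over couplings that share $w$. The distance $d$ satisfies the triangle inequality. We abbreviate
\[
\Delta^2=KNM\delta^2+KM^2 .
\]

Two simple bounds will be used repeatedly. Write $\bar U^{\{t\}}=J|\bar U^{\{t\}}|$ with $\|J\|_{\op}\le1$, and let $\bar U'$ be the last $M$ columns of $J(N\Sigma^t)^{1/2}$. Then
\begin{equation}\label{eq:split}
\bar U^t=\bar U'+\bar U'',\qquad\|\bar U'\|_{\op}\le\sqrt N,\qquad
\|\bar U''_k\|\le\big\||\bar U_k^{\{t\}}|-(N\Sigma_k^t)^{1/2}\big\|.
\end{equation}
In particular, $\|\bar U''\|_{L^2}\le\Delta$ and $\E\|\bar U^t\|^2\le2KNM(1+\delta^2)$. Next, $\|Z^t\|=\|U^t\|\le\|\bar U^t\|+L\sum_{s<t}(\|Z^s\|+\|\bar Z^s\|)$. By induction, every fixed $V\in O(N)^K$ satisfies
\begin{equation}\label{eq:crude}
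\E_w\|Z(V)\|^2=\sum_t\E_w\|U^t(V)\|^2\le CKNM(1+\delta^2).
\end{equation}
Hence $d(Z,\bar Z)\le C\Delta$ for any law of $V$ if $\delta>1$ or $4TM>N$. In proving Theorems~\ref{thm:ind} and \ref{thm:main} we may therefore assume
\begin{equation}\label{eq:wlog}
\delta\le1,\qquad4TM\le N.
\end{equation}

\subsection{Error Behaviour for Independent Transforms}
\begin{theorem}\label{thm:ind}
Under Assumption~\ref{ass:lip}, let $V\sim\Haar^{\otimes K}$ be independent of $w$. Then $d(Z,\bar Z)\le C\Delta$.
\end{theorem}
\begin{IEEEproof}
\emph{Step 1: Representation.} At each port and step, we choose an $N\times M$ frame $F^t$ and reveal $H^t=V^{(t)}F^t$. The frame $F^t$ is a function of $w$ and the past. It is chosen so that $[F^{\{t\}},H^{\{t-1\}}]$ is a frame whose span contains the columns of $U^t$. If fewer than $M$ new directions are needed, arbitrary ones are added. This is possible by \eqref{eq:wlog}. Since $V^{(t)}H^{\{t-1\}}=F^{\{t-1\}}$, we have
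\begin{equation}\label{eq:rep}
\begin{aligned}
U^t&=F^{\{t\}}(F^{\{t\}})^\top U^t+H^{\{t-1\}}E^t,\\
Z^t&=H^{\{t\}}(F^{\{t\}})^\top U^t+F^{\{t-1\}}E^t,
\end{aligned}
\qquad E^t=(H^{\{t-1\}})^\top U^t .
\end{equation}
Given $w$ and the past, the transforms are independent uniform isometries between the orthogonal complements of the revealed frames. This is the Haar conditioning lemma \cite{VAMP,Takeuchi}. Thus $H^t$ is a uniform frame orthogonal to $[H^{\{t-2\}},F^{\{t-1\}}]$. By Lemma~\ref{lem:frame}, we can generate the process from independent IIDG matrices $G_k^t$, independent of $w$, so that
\begin{equation}\label{eq:HG}
\|\sqrt NH^t-G^t\|_{L^2}\le C\sqrt K\,M\le C\Delta .
\end{equation}

Define the square matrices $R^t=(F^{\{t\}})^\top U^{\{t\}}$, and write $R^t=O^t|R^t|$ with $O^t$ orthogonal. Each $U^s$ is orthogonal to the later frames $F^{s+2},F^{s+4},\dots$. So \eqref{eq:rep} gives
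\begin{equation}\label{eq:res}
\|U^{\{t\}}-F^{\{t\}}R^t\|=\|Z^{\{t\}}-H^{\{t\}}R^t\|\le\sum_{s\le t}\|E^s\|.
\end{equation}
We prove by induction on $t$ that
\begin{equation}\label{eq:IH}
\|E^s\|_{L^2}+\big\||R^s|-(N\Sigma^s)^{1/2}\big\|_{L^2}\le C\Delta\qquad(s\le t).
\end{equation}
For $t=0$ this is empty. The statement concerns only the actual process, so each induction step may use a new coupling with the model.

\emph{Step 2: Coupling of the first $t$ steps.} Assume \eqref{eq:IH}. Conditionally on $w$, apply Lemma~\ref{lem:rot} to the matrices $G_k^{\{s\}}$ and rotations $O_k^s$, for $s=t-1,t$ and all $k$. Together with \eqref{eq:HG}, this gives independent IIDG matrices $\bar G_k^s$, independent of $w$, with
\begin{equation}\label{eq:HO}
\|\sqrt NH^{\{s\}}O^s-\bar G^s\|_{L^2}\le C\Delta,\qquad s=t-1,t.
\end{equation}
The arrays $\bar Z^{\{s\}}=\bar G^s(\Sigma^s)^{1/2}$, $s=t-1,t$, realize the first $t$ steps of the Gaussian model. Moreover,
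\begin{align*}
Z^{\{s\}}-\bar Z^{\{s\}}={}&(Z^{\{s\}}-H^{\{s\}}R^s)+H^{\{s\}}O^s\big(|R^s|-(N\Sigma^s)^{1/2}\big)\\
&+(\sqrt NH^{\{s\}}O^s-\bar G^s)(\Sigma^s)^{1/2}.
\end{align*}
By \eqref{eq:res}--\eqref{eq:HO} and then Assumption~\ref{ass:lip},
\begin{equation}\label{eq:close}
\|Z^s-\bar Z^s\|_{L^2}\le C\Delta\quad(s\le t),\qquad
\|U^s-\bar U^s\|_{L^2}\le C\Delta\quad(s\le\min\{t+1,T\}).
\end{equation}
For $t=T$ this proves the theorem. For $t<T$ it remains to extend \eqref{eq:IH}.

\emph{Step 3: Induction.} Let $\bar H$ be the polar factor of $\bar G^t$. Lemma~\ref{lem:frame} and \eqref{eq:HO} give $\sqrt N\|H^{\{t\}}O^t-\bar H\|_{L^2}\le C\Delta$. Splitting $\bar U^{t+1}$ by \eqref{eq:split},
\begin{align*}
\|E^{t+1}\|&=\|(H^{\{t\}}O^t)^\top U^{t+1}\|\\
&\le\|U^{t+1}-\bar U^{t+1}\|+\sqrt N\|H^{\{t\}}O^t-\bar H\|+2\|\bar U''\|+\|\Proj(\bar G^t)\bar U^{t+1}\|.
\end{align*}
The first three terms are at most $C\Delta$ in $L^2$. For the last, the restriction of $\bar G_k^t$ to the kernel of $\Sigma_k^t$ is independent of $(\bar Z^1,\dots,\bar Z^t,w)$. Given these variables, $\Proj(\bar G_k^t)-\Proj(\bar Z_k^{\{t\}})$ projects onto a uniform subspace of dimension at most $TM$ inside a space of dimension at least $N/2$. Therefore
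\[
\E\|\Proj(\bar G^t)\bar U^{t+1}\|^2\le\E\|\Proj(\bar Z^{\{t\}})\bar U^{t+1}\|^2+\frac{2TM}N\E\|\bar U^{t+1}\|^2\le C\Delta^2 .
\]
This bounds $E^{t+1}$. Finally, $|R^{t+1}|=|F^{\{t+1\}}R^{t+1}|$. By \eqref{eq:AY}, \eqref{eq:res} and \eqref{eq:close}, this is within $C\Delta$ of $|\bar U^{\{t+1\}}|$ in $L^2$. The latter is within $\Delta$ of $(N\Sigma^{t+1})^{1/2}$ by \eqref{eq:delta}. Hence \eqref{eq:IH} holds at $t+1$.
\end{IEEEproof}

\section{A-OAMP for Dependent Transforms}
\subsection{A Measure of Dependence}
Let a random variable $\theta$ describe the design of the system. It determines the maps $f^t$, the law of $w$ and the Gaussian model. For example, it may contain trained weights. For a fixed design it is constant.

\begin{assumption}\label{ass:dep}
(i) The joint law of $V\in O(N)^K$ and $\theta$ is arbitrary. (ii) Given $\theta$, the variable $w$ is independent of $V$. (iii) Assumption~\ref{ass:lip} and Definition~\ref{def:model} hold conditionally on $\theta$, with the same $L$.
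\end{assumption}

Item (ii) can always be met by moving the dependent part of $w$ into $\theta$. Define
\begin{equation}\label{eq:I}
\Dep=\E\,D\big(\Law(V|\theta)\,\|\,\Haar^{\otimes K}\big)
=\sum_kD\big(\Law(V_k)\|\Haar\big)+D\Big(\Law(V)\,\Big\|\bigotimes_k\Law(V_k)\Big)+I(V;\theta).
\end{equation}
The second equality is the chain rule. Its three terms measure the failure of hypotheses (a), (b) and (c) of Sec.~I-A. From now on, $d^2$ and $\delta^2$ are computed given $\theta$ and then averaged, and $\kappa$ is the essential supremum of \eqref{eq:kappa} over $\theta$.

\subsection{Error Behaviour for Dependent Transforms}
\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:dep}, for all $N$, $M$ and $K$, and whenever $\Dep<\infty$,
\begin{equation}\label{eq:main}
\frac{d(Z,\bar Z)^2}{KNM}\le C\Big(\delta^2+\frac MN+\frac{\kappa\,\Dep}{KN^2}\Big),
\end{equation}
where $C$ depends only on $T$ and $L$.
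\end{theorem}
\begin{IEEEproof}
The right side is affine in $\delta^2$ and $\Dep$. We may thus condition on $\theta$ and assume \eqref{eq:wlog}. In this proof, $\|X\|_w=(\E_w\|X\|^2)^{1/2}$ is taken with the transforms held fixed.

\emph{Step 1: Perturbation.} For two tuples $V,V'$ and the same $w$,
\[
Z^t(V)-Z^t(V')=V^{(t)}\big(U^t(V)-U^t(V')\big)+(V^{(t)}-V'^{(t)})U^t(V').
\]
Put $e_s=\|(V^{(s)}-V'^{(s)})U^s(V')\|$. Induction and Assumption~\ref{ass:lip} give
\begin{equation}\label{eq:pert}
\|U^t(V)-U^t(V')\|\le C\sum_{s<t}e_s,\qquad\|Z(V)-Z(V')\|\le C\sum_{s\le T}e_s .
\end{equation}
Only the messages of the run with $V'$ appear on the right.

\emph{Step 2: Determinants.} Draw an independent uniform unit vector $v\in\R^N$. Replace each $V_k$ of determinant $-1$ by $V_k(I-2vv^\top)$. Apply \eqref{eq:pert} with the original tuple in the role of $V'$. Averaging over $v$ gives $\E_ve_s^2\le4\|U^s\|^2/N$. By \eqref{eq:crude}, the replacement moves $Z$ by at most $C\sqrt{KM}\le C\Delta$ in the distance $d$.

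The replacement maps $\Haar^{\otimes K}$ to $\nu$ and does not increase relative entropy. We may therefore assume that $V$ has a law $\mu$ on $SO(N)^K$ with $D(\mu\|\nu)\le\Dep$. Theorem~\ref{thm:ind} also gives
\begin{equation}\label{eq:base}
d(Z(V'),\bar Z)\le C\Delta\qquad\text{for }V'\sim\nu .
\end{equation}

\emph{Step 3: Energy in the worst subspace.} Put
\[
\rho=(\Dep+K)/N,\qquad r=\lceil\rho\rceil,\qquad b^2=\kappa Mr+\Delta^2 .
\]
Let $\mathcal A$ be the set of tuples $A$ with $A_k\in\R^{r_k\times N}$ and $\|A_k\|_{\op}\le1$, where the integers $r_k\ge0$ sum to $r$. Define
\[
\sigma_t(V)=\max_{A\in\mathcal A}\|AU^t(V)\|_w .
\]
Let $S$ be the block-diagonal matrix with blocks $\E_w[U_k^t(V)U_k^t(V)^\top]$. By Ky Fan's principle, $\sigma_t(V)^2$ is the sum of the $\min\{r,KN\}$ largest eigenvalues of $S$. Each remaining eigenvalue is at most $\sigma_t(V)^2/r$. For a tuple $B$ of $N\times N$ matrices with $\|B\|_{\op}\le2$, it follows that
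\[
\|BU^t(V)\|_w^2\le\sigma_t(V)^2\,g(\|B\|^2),\qquad g(x)=\min\{x,\,4+x/r\}.
\]
Combining this with \eqref{eq:pert}, we obtain
\begin{align}
\|U^t(V)-U^t(V')\|_w^2&\le C\,g(\|V-V'\|^2)\sum_{s<t}\sigma_s(V')^2,\label{eq:stabU}\\
\|Z(V)-Z(V')\|_w^2&\le C\,g(\|V-V'\|^2)\sum_{s\le T}\sigma_s(V')^2.\label{eq:stabZ}
\end{align}

\emph{Step 4: This energy is small for most transforms.} We claim that there are constants $C_t$, depending only on $T$ and $L$, such that
\begin{equation}\label{eq:claim}
\nu\{\sigma_t>C_tb\}\le e^{-Nr}/T,\qquad t=1,\dots,T.
\end{equation}
Since $r\ge K/N$ and $N\ge4$, the number of choices of $(r_k)$ is at most
\[
\binom{K+r}{r}\le\big(e(N+1)\big)^r\le e^{Nr}.
\]
For each choice, the tuples $A$ form the unit ball of a normed space of dimension $Nr$. This ball has a $1/2$-net with at most $5^{Nr}$ points. Let $\mathcal A_0$ be the union of these nets. It has at most $e^{3Nr}$ elements. Because $A\mapsto\|AU^t(V)\|_w$ is a seminorm on each of these spaces,
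\begin{equation}\label{eq:net}
\sigma_t(V)\le2\max_{A\in\mathcal A_0}\|AU^t(V)\|_w .
\end{equation}

Fix $A\in\mathcal A_0$, so that $\|A\|^2\le r$. The quantity $\E\|A\bar U^t\|^2$ is at most $r\max_k\|\E[\bar U_k^t(\bar U_k^t)^\top]\|_{\op}$. By \eqref{eq:split}, it is also at most $2Nr+2\Delta^2$. Hence it is at most $2b^2$. From \eqref{eq:base} and Assumption~\ref{ass:lip},
\[
\int\|AU^t(V')\|_w^2\,\nu(dV')\le Cb^2 .
\]
Suppose that \eqref{eq:claim} holds at all steps before $t$. By Markov's inequality and $e^{-Nr}\le1/4$, the set
\[
\mathcal G_A=\big\{V':\ \|AU^t(V')\|_w\le Cb,\ \ \sigma_s(V')\le C_sb\text{ for all }s<t\big\}
\]
has measure at least $1/2$ for a suitable $C$. Apply \eqref{eq:blow} with $x=4Nr+\log T$. Outside a set of measure at most $e^{-4Nr}/T$, every $V$ has a neighbour $V'\in\mathcal G_A$ with $\|V-V'\|^2\le Cr$. For such $V$, \eqref{eq:stabU} gives
\[
\|AU^t(V)\|_w\le\|AU^t(V')\|_w+\|U^t(V)-U^t(V')\|_w\le Cb .
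\]
The constant does not depend on $A$. A union bound over $\mathcal A_0$ and \eqref{eq:net} prove \eqref{eq:claim} at step $t$.

\emph{Step 5: Transport.} By \eqref{eq:T2}, there is a coupling of $V\sim\mu$ and $V'\sim\nu$, independent of $w$, with $\E\|V-V'\|^2\le16\rho$. Use \eqref{eq:stabZ} on the event that $\sigma_t(V')\le C_tb$ for all $t$. Its complement has probability at most $e^{-Nr}$, and there we use \eqref{eq:crude}. Since $g$ is concave and increasing,
\[
\E\|Z(V)-Z(V')\|^2\le Cb^2g(16\rho)+CKNMe^{-Nr}\le Cb^2\min\{\rho,1\}+CKM .
\]
Now $r\min\{\rho,1\}\le2\rho$, and $\kappa M\rho\le\kappa M\Dep/N+K$ because $\kappa M\le N$. Thus
\[
\E\|Z(V)-Z(V')\|^2\le C\big(\kappa M\Dep/N+\Delta^2\big).
\]
Together with \eqref{eq:base} and the triangle inequality, this proves \eqref{eq:main}.
\end{IEEEproof}

\underline{\textbf{Notes:}} Fix $K$, $M$ and the design, and suppose that the right side of \eqref{eq:main} tends to zero. In an optimal coupling, $n$ rows chosen at random have total mean-square error $(n/N)d(Z,\bar Z)^2$, which vanishes for every fixed $n$. These rows are therefore asymptotically IID Gaussian and independent of the whole of $w$. If the rows of $(Z,w)$ are exchangeable, symmetrizing the coupling gives the same for prescribed rows. The case $n=2$ is the Gaussianity property of \cite{Cheng}. Signals produced by a transform are themselves blocks of $\bar Z$. They are independent of the model errors by \eqref{eq:SE}, since Gram--Schmidt errors are uncorrelated with the signal.

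\subsection{Optimality}
Let $M\le n\le N$. Let $w=X$, where $X/\sqrt N$ is a uniform $N\times M$ frame supported on the first $n$ coordinates. Consider the system with $K=T=2$ and $L=1$ given by
\begin{equation}\label{eq:ex}
U^1=(X,0),\qquad U^2=(0,Z_1^1).
\end{equation}
Thus $Z_1^1=V_1X$ and $Z_2^2=V_2^\top V_1X$. In its Gaussian model, $\bar Z_1^1$ and $\bar Z_2^2$ are IIDG and the other blocks vanish. Both identities \eqref{eq:SE} hold. We have $\kappa=N/n$, and $\delta^2\le M/N$ by Lemma~\ref{lem:frame}.

\begin{theorem}\label{thm:lower}
Let $N$ exceed an absolute constant and let $0\le\Dep_0\le N^2/\kappa$. There are individually Haar matrices $V_1,V_2$, independent of $X$, with $\Dep=I(V_1;V_2)\le\Dep_0$, for which the system \eqref{eq:ex} satisfies
\[
\frac{\E\tr(X^\top Z_2^2)}{NM}\ge c\,\frac{\sqrt{\kappa\Dep_0}}N,\qquad
\frac{d(Z,\bar Z)^2}{NM}\ge c\Big(\frac MN+\frac{\kappa\Dep_0}{N^2}\Big).
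\]
\end{theorem}
\begin{IEEEproof}
Put $a=\sqrt{2\Dep_0/n}\le\sqrt{2N}$. We build an orthogonal matrix $Q$ column by column. Let $P_i$ project onto the complement of the first $i-1$ columns, let $\mathbf e_i$ be the $i$th coordinate vector, and let $g_i$ be a fresh IIDG vector. For $i\le\lceil n/4\rceil$, column $i$ is the normalization of
\[
P_ig_i+a\,P_i\mathbf e_i/\|P_i\mathbf e_i\|,
\]
with the shift omitted if $P_i\mathbf e_i=0$. Later columns have no shift. For $a=0$ this construction gives $\Haar$. The chain rule and data processing give $D(\Law(Q)\|\Haar)\le na^2/2=\Dep_0$. Take $V_2\sim\Haar$ independent of $Q$, and put $V_1=V_2Q$. Both matrices are Haar, and $I(V_1;V_2)=D(\Law(Q)\|\Haar)$.

For a shifted column, $\E[Q_{ii}|P_i]=\|P_i\mathbf e_i\|\,\varphi(a)$, where
\[
\varphi(x)=\E\frac{\xi+x}{((\xi+x)^2+\|\xi'\|^2)^{1/2}},\qquad
\varphi'(x)=\E\frac{\|\xi'\|^2}{((\xi+x)^2+\|\xi'\|^2)^{3/2}},
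\]
and $(\xi,\xi')\in\R\times\R^{N-i}$ is IIDG. The event $\{|\xi|\le1,\ N/2\le\|\xi'\|^2\le2N\}$ has probability bounded below. So $\varphi'\ge c/\sqrt N$ on $[0,\sqrt{2N}]$, and $\varphi(a)\ge ca/\sqrt N$.

The law of $P_i$ is invariant under permutations of the coordinates $i,\dots,N$. Since $I-P_i$ has rank $i-1\le N/4$,
\[
\E\|P_i\mathbf e_i\|\ge\E\|P_i\mathbf e_i\|^2\ge1-\frac{i-1}{N-i+1}\ge\frac23 .
\]
Unshifted columns have $\E Q_{ii}=0$. Hence
\[
\frac{\E\tr(X^\top QX)}{NM}=\frac1n\sum_{i\le n}\E Q_{ii}\ge\frac{ca}{\sqrt N},
\]
which is the first claim. In the model, $\E\tr(X^\top\bar Z_2^2)=0$. As $\|X\|^2=NM$, the Cauchy--Schwarz inequality gives $d^2\ge cNM\kappa\Dep_0/N^2$.

Finally, $|Z_1^1|=\sqrt NI$, while $G=\bar Z_1^1$ is IIDG. By \eqref{eq:AY}, $2d^2\ge\E\||G|-\sqrt NI\|^2$. On the event $\|G\|_{\op}\le3\sqrt N$, the integrand is at least $\|G^\top G-NI\|^2/(16N)$. We have $\E\|G^\top G-NI\|^2=NM(M+1)$. By \eqref{eq:sv}, the complementary event contributes at most half of this for large $N$. Thus $d^2\ge cM^2$, and the second claim follows.
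\end{IEEEproof}

\underline{\textbf{Notes:}} With $n=N$ and $\Dep_0=\varepsilon N^2$, the error $Z_2^2$ stays correlated with the source, however small the fixed $\varepsilon>0$ is. So the conclusion of \cite{Cheng} itself fails at this scale. The same threshold applies to hypothesis (c): take the single Haar transform $V_2$, the design $\theta=V_1$, and $U^1=0$, $U^2=\theta X$. Then $Z^2=QX$ again.

\section{Applications}
\subsection{Two Standard Signal Models}
\begin{lemma}\label{lem:standard}
Suppose that \eqref{eq:SE} holds.
\begin{itemize}
\item[(i)] Let $w$ be IIDG, possibly empty, and let each $f^t$ be $L$-Lipschitz jointly in all its arguments. Then $\delta^2\le CM/N$. If all $\E\bar U^t=0$, then $\kappa\le L^2$.
\item[(ii)] Fix $K$ and $M$. Let $w$ have IID rows with a fixed law, and let each $f^t$ apply one fixed map to every row. Then $\delta\to0$ as $N\to\infty$. If all $\E\bar U^t=0$, then $\kappa\le1$.
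\end{itemize}
\end{lemma}
\begin{IEEEproof}
Fix a step and a port, and omit the port index. Whitening $\bar Z^{\{t-1\}}$ on the range of its covariance gives an IIDG matrix $\bar G$ with the same column space. By \eqref{eq:SE}, $\E[\bar G^\top\bar U^t]=0$.

(i) Each $\bar U^s$ with $s\le t$ is an $L$-Lipschitz function of an IIDG vector that includes the entries of $\bar G$. Let $A=|\bar U^{\{t\}}|$. By \eqref{eq:AY} and the Poincar\'e inequality, each entry of $A$ has variance at most $C$. So $\E\|A-\E A\|^2\le CM^2$. Also $N\Sigma^t-(\E A)^2=\E[(A-\E A)^2]\succeq0$, and \eqref{eq:PS} gives $\|(N\Sigma^t)^{1/2}-\E A\|^2\le CM^2$. This bounds the first term of \eqref{eq:delta}.

For the second term we may assume $4TM\le N$, since $\E\|\bar U^t\|^2\le NM$. By the Poincar\'e inequality, each entry of $\bar G^\top\bar U^t$ has variance at most $2(1+L^2)N$. By \eqref{eq:sv}, the least singular value of $\bar G$ is at least $\sqrt N/4$ except with probability $2e^{-N/32}$. Using \eqref{eq:split} on the exceptional event,
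\[
\E\|\Proj(\bar G)\bar U^t\|^2\le\frac{16}N\E\|\bar G^\top\bar U^t\|^2+4NMe^{-N/32}+2\E\|\bar U''\|^2\le CM^2 .
\]
For a unit vector $v$, each of the $M$ entries of $v^\top\bar U^t$ has variance at most $L^2$. This bounds $\kappa$.

(ii) By \eqref{eq:PS} and the law of large numbers in $L^1$, the first term in \eqref{eq:delta} has mean $o(N)$. Also $\bar G^\top\bar G/N\to I$ and $\bar G^\top\bar U^t/N\to0$ in probability. Hence $\|\Proj(\bar G)\bar U^t\|^2/N\to0$ in probability. It converges in mean as well, being dominated by the uniformly integrable sequence $\|\bar U^t\|^2/N$. Centred independent rows give $\E[\bar U^t(\bar U^t)^\top]\preceq MI$.
\end{IEEEproof}

The means vanish whenever $w$ is symmetric and each $f^t$ is odd in its arguments jointly. Case (i) includes deterministic signals, which are built into $f^t$. Case (ii) includes binary signalling and clipping. Without any condition on the means, $\kappa\le N/M$, so $o(NM)$ nats per transform are always tolerated.

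\subsection{Scrambling}
Let $u$ be uniform on $\{0,1\}^{\lceil\log_2N\rceil}$. Let $S$ be the diagonal matrix with $S_{ii}=(-1)^{u\cdot\beta_i}$, where $\beta_i$ is the binary expansion of $i-1$. Let $\Pi$ be $S$ followed by an independent uniform cyclic shift. The signs remove off-diagonal entries in expectation, and the shift averages the diagonal. Thus
\begin{equation}\label{eq:twirl}
\E[\Pi A\Pi^\top]=\frac{\tr A}{N}I\qquad\text{for every }A\in\R^{N\times N}.
\end{equation}

\begin{corollary}\label{cor:scramble}
Under Assumption~\ref{ass:dep}, draw one $\Pi$ independently of $(V,\theta,w)$ and use the transforms $\Pi^\top V_k\Pi$. Then \eqref{eq:main} holds with $\kappa$ replaced by $1$. If the law of $V$ given $\theta$ is invariant under these common conjugations, the same bound holds without scrambling.
\end{corollary}
\begin{IEEEproof}
The array $\Pi Z$ follows \eqref{eq:GIP} with transforms $V$, data $(w,\Pi)$ and maps $\Pi f^t(\Pi^\top\cdot,w)$. The array $\Pi\bar Z$ is a Gaussian model for this process, with outputs $\Pi\bar U^t$. The quantities $L$, $\delta$ and $\Dep$ are unchanged.

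In the proof of Theorem~\ref{thm:main}, $\kappa$ enters only through $\kappa M\le N$ and the bound $Cb^2$ on the model energy in a fixed $A\in\mathcal A$. By \eqref{eq:split} and \eqref{eq:twirl},
\[
\E\|A\Pi\bar U^t\|^2\le2\E\|A\Pi\bar U'\|^2+2\Delta^2\le2Mr+2\Delta^2 .
\]
Under \eqref{eq:wlog} we also have $M\le N$. So the proof applies with $\kappa=1$. Multiplying by $\Pi^\top$ gives the first claim. Under the invariance assumption, scrambling does not change the law of $(Z,\theta,w)$.
\end{IEEEproof}

\subsection{Correlated Channels}
Consider $K$ channel matrices of size $N\times N$. Suppose that the $K$-vectors of corresponding entries are IID $\mathcal N(0,R)$, where $R$ is a positive definite correlation matrix. Let the rows of $V_k$ be the right singular vectors of channel $k$, with independent random signs. For $R=I$ these transforms are independent and Haar. Data processing therefore gives
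\[
\Dep\le-\tfrac12N^2\log\det R .
\]
For a Gauss--Markov channel, $R_{kl}=\alpha^{|k-l|}$ and $\det R=(1-\alpha^2)^{K-1}$. The last term of \eqref{eq:main} is then at most $-\frac\kappa2\log(1-\alpha^2)$. For bounded $\kappa$, weak correlation costs $O(\alpha^2)$ uniformly in $N$ and $K$. A requirement of $o(N)$ nats per transform would instead lead to $\alpha=o(N^{-1/2})$.

\subsection{Trained Estimators and Fixed Transforms}
Let $V\sim\Haar^{\otimes K}$, and let the estimators be described by $B$ bits computed from $V$ and from training data independent of $w$. Then $\Dep\le B\log2$, whatever the training procedure. Suppose that every possible trained design satisfies Lemma~\ref{lem:standard}(i) with zero means. Then the right side of \eqref{eq:main} is at most $C(M/N+B/(KN^2))$.

Theorem~\ref{thm:main} also describes systems in which one realization of the transforms is reused for many signals.

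\begin{corollary}\label{cor:fixed}
Fix a design satisfying Assumption~\ref{ass:lip}, with $\kappa>0$. Let $\psi(Z,w)$ be $(KNM)^{-1/2}$-Lipschitz in $Z$, with $\E|\psi(0,w)|<\infty$. For every $x>0$,
\[
\Haar^{\otimes K}\Big\{V:\big|\E_w\psi(Z(V),w)-\E\psi(\bar Z,w)\big|>C\big(\delta+\sqrt{M/N}\big)+x\Big\}\le2\exp\Big(-\frac{KN^2x^2}{C\kappa}\Big).
\]
\end{corollary}
\begin{IEEEproof}
Let $\mathcal B$ be the part of this set on which the difference is positive, and suppose that it has measure $p>0$. Draw $V$ from $\Haar^{\otimes K}$ conditioned on $\mathcal B$. Then $\Dep=\log(1/p)$. The mean of the difference is at most $d(Z,\bar Z)/\sqrt{KNM}$. Theorem~\ref{thm:main} gives $x^2\le C\kappa\log(1/p)/(KN^2)$. The same argument applies to $-\psi$.
\end{IEEEproof}

\section{Conclusion}
The Gaussian description of A-OAMP does not need exact independence. For Lipschitz estimators with vanishing sampling error, it holds when $M=o(N)$ and the dependence per transform is $o(N^2/\kappa)$. Neither condition can be weakened over this class of systems for the distance \eqref{eq:d}.

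Beyond this threshold, port-wise orthogonality can leave the errors correlated with the source. We have not studied modified algorithms for that regime, nor the growth of the constant with the number of steps.

\appendices
\section{Data-Dependent Rotations of a Gaussian Matrix}\label{app:rot}
\subsection{A Fixed Rotation}
\begin{lemma}\label{lem:small}
Let $O$ be an orthogonal map of a Euclidean space with standard Gaussian law $\gamma$. For every law $\mu$ with $D=D(\mu\|\gamma)<\infty$, its image $O\mu$ satisfies
\[
W_2(O\mu,\mu)^2\le36\,\|O-I\|_{\op}\,D .
\]
\end{lemma}
\begin{IEEEproof}
For a law $\lambda$ and $0\le s\le1$, let $\lambda_s$ be the law of $sY+\sqrt{1-s^2}\,G$, where $Y\sim\lambda$ and $G\sim\gamma$ are independent. Then $(\lambda_s)_{s'}=\lambda_{ss'}$.

Suppose that a Markov kernel maps $X$ to $(Y,Y')$. Suppose also that, for $X\sim\gamma$, the output is jointly Gaussian with marginals $\gamma$ and cross-covariance $sI$, where $0\le s<1$. Write $Y'=sY+\sqrt{1-s^2}\,\xi$. For $X\sim\gamma$, the pair $(Y,\xi)$ has law $\gamma\otimes\gamma$. For $X\sim\mu$, data processing and the chain rule give $\E\,D(\Law(\xi|Y)\|\gamma)\le D$. Applying \eqref{eq:T2G} conditionally on $Y$, we obtain
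\begin{equation}\label{eq:kernel}
W_2\big(\Law(Y'),\Law(Y)_s\big)^2\le2(1-s^2)D .
\end{equation}

First take $Y'=X$ and $Y=\sqrt s\,X+\sqrt{1-s}\,G$. The cross-covariance under $\gamma$ is $\sqrt s\,I$, so
\begin{equation}\label{eq:OU}
W_2(\mu,\mu_s)^2\le2(1-s)D .
\end{equation}

Next let $\eta=\|O-I\|_{\op}$, which we may assume positive, and let $a=(1+\eta)^{-1/2}$. Take $Y=aX+\zeta$ and $Y'=aOX+\zeta'$. Here $(\zeta,\zeta')$ is centred Gaussian and independent of $X$, with
\[
\E\zeta\zeta^\top=\E\zeta'\zeta'^\top=a^2\eta I,\qquad\E\zeta'\zeta^\top=a^2(I-O).
\]
This is a valid covariance because $\|I-O\|_{\op}=\eta$. For $X\sim\gamma$, both outputs have law $\gamma$ and their cross-covariance is $a^2I$. For $X\sim\mu$, their laws are $\mu_a$ and $O\mu_a$. Thus \eqref{eq:kernel} gives
\[
W_2(O\mu_a,\mu_{a^3})^2\le2(1-a^4)D .
\]
By \eqref{eq:OU}, the same bound holds for $W_2(O\mu,O\mu_a)^2$ and $W_2(\mu_{a^3},\mu)^2$. The triangle inequality and $1-a^4\le2\eta$ complete the proof.
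\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:rot}}
\begin{IEEEproof}
Let $q=\sum_im_i^2$. Give $\prod_iO(m_i)$ the metric $\max_i\|O_i-O_i'\|_{\op}$. This equals the operator distance between the orthogonal maps $G\mapsto GO$ and $G\mapsto GO'$. For $j\ge0$, choose a $2^{1-j}$-net with at most $2^{(j+1)q}$ points. For $j=0$ take the identity alone. Let $O^{[j]}$ be a point of the $j$th net nearest to $O$.

Condition on a value of $(O^{[j]},O^{[j+1]})$ that has probability $p>0$. The conditional law of $GO^{[j]}$ has density at most $1/p$ with respect to $\gamma$. Its relative entropy is therefore at most $\log(1/p)$. The average of this bound is the entropy of the pair, which is at most $(2j+3)q$. The two rotations are at distance at most $3\cdot2^{-j}$. Lemma~\ref{lem:small} and the convexity of $W_2^2$ give
\[
W_2\big(\Law(GO^{[j]}),\Law(GO^{[j+1]})\big)^2\le108\,(2j+3)\,2^{-j}q .
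\]
The square roots of these bounds sum to an absolute constant times $\sqrt q$. Since $GO^{[0]}=G$ and $GO^{[j]}\to GO$ in $L^2$, the lemma follows.
\end{IEEEproof}

\end{document}
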